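# When Does a Private Bias Audit Need Cryptography? An Exact Threshold for Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness audit joins two columns of data that often have different owners: a compliance team holds the protected attributes, and model developers hold the decisions. Suppose that each column must stay differentially private from the other party. Secure computation then matches a trusted curator, but it needs oblivious transfer (OT). We determine what is possible with anything less. For a binary protected attribute, every smooth group fairness metric and every population of full support, we identify a constant $C$, defined by an optimization over a single record. Without cryptography, mean squared error $(C+\eta)/n$ is achievable for every $\eta>0$. Any computationally private protocol with error $(C-\eta)/n$ implies infinitely-often OT, and OT gives error $o(1/n)$. The threshold extends to the worst-case error of counting queries and, for bounded-round protocols, to arbitrary finite attributes. It follows from a computational direct-sum theorem that assumes no privacy definition: without OT, every efficient protocol is at most as accurate as a single-record channel whose output both parties can extract, given the other records.

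## 1 Introduction

Model developers are often barred from seeing protected attributes, yet must show that their models are fair. Hamman, Chen and Dutta [1] studied the usual arrangement, in which developers send fairness queries to a compliance team. They showed that exact answers expose the attributes, and they protected the answers with differential privacy.

Their remedy lets the compliance team see every individual decision. An external auditor may have no more right to loan outcomes than the lender has to race. Both columns then need protection, and there are two familiar approaches. Randomizing each record needs no cryptography and gives error of order $n^{-1/2}$. Secure computation gives much smaller error, but it requires OT. *Can a more inventive protocol, or a weaker tool such as key agreement, achieve anything in between?* We show that it cannot improve even the leading constant.

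Our main contributions are as follows.

**1. A direct-sum theorem for every efficient protocol.** If infinitely-often OT does not exist, each protocol has an associated single-record channel. Either party can extract the channel's output for a random record when given the other records. This one channel bounds the protocol's accuracy for all counting queries at once, with no loss in the constant. We call this *Audit-Reveal* (Theorem 2). It holds for all finite alphabets, any polynomial number of rounds, and correlated columns.

**2. The exact threshold for every smooth metric.** We give a record-by-record protocol, *Audit-Conceal*, and prove that beating it by any constant factor implies infinitely-often OT (Theorem 3). This holds if either column is binary or the number of rounds is bounded. Corollary 1 gives the worst-case version for counting queries.

**3. A closed form for statistical parity.** With equal groups and a model that accepts half of each, the threshold is $1/\big(n(\cosh^4(\epsilon/2)-1)\big)$. Section 5 gives it for every population.

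**Related Works:** Veale and Binns [2] proposed entrusting protected attributes to a third party, and Kilbertus et al. [3] used secure computation instead. Secure computation can emulate a private curator [4, 5]. McGregor et al. [6] proved that statistically private two-party protocols have error $\tilde\Omega(\sqrt n)$ for the inner product. Kairouz, Oh and Viswanath [7] proved that randomized response is optimal among statistically private protocols when each party holds one bit.

For computational privacy, accurate protocols for XOR imply OT [8, 9]. For the inner product, Haitner, Mazor, Silbak and Tsfadia [10] derived key agreement from error well below $\sqrt n$. The closest work is by Haitner, Mazor, Silbak, Tsfadia and Yan [11], who derived OT from error $O_\epsilon(n^{1/6})$. They asked what happens between $n^{1/6}$ and $\sqrt n$, and named a characterization for other functionalities as the main challenge. We give such a characterization for counting queries, including the exact constant. Our conclusion is weaker in form than theirs. They obtain standard OT by a uniform black-box reduction, whereas we obtain non-uniform, infinitely-often OT, and we measure mean squared error.

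Several ideas in our proofs have earlier sources. Turning an adversary's predictor into part of an honest protocol comes from the key-agreement dichotomy of Haitner, Nissim, Omri, Shaltiel and Silbak [12]. Theorem 1 is a computational counterpart of the completeness of nontrivial correlations [13]. Revealing a prefix of one input and a suffix of the other is standard in information complexity [14]. Random splits of the coordinates, and predictors built by averaging over them, appear in [10, 11].

## 2 Problem Setup

### 2.1 Preliminaries

The test dataset has $n$ records $(a_j,b_j)\in\mathcal A\times\mathcal B$. The alphabets are fixed and finite, and $K=|\mathcal A||\mathcal B|$. The compliance team holds the attributes $A=(a_j)$. The developers hold $B=(b_j)$, where $b_j$ may list a label and the decisions of several models. We write $\hat\mu$ for the empirical distribution of the records. A *population* is a distribution $\mu$ on $\mathcal A\times\mathcal B$ with full support.

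**Definition 1 (Smooth Metric).** A smooth metric is a bounded map $M$ from distributions to $\mathbb R^d$ that is twice continuously differentiable near $\mu$. Its *influence function* is the $f:\mathcal A\times\mathcal B\to\mathbb R^d$ with $\mathbb E_\mu f=0$ and
$$M(\nu)=M(\mu)+\mathbb E_\nu f+O(\|\nu-\mu\|^2).\tag{1}$$

Examples include the gaps in statistical parity, equal opportunity, equalized odds and predictive parity, and any finite list of these.

Everything is indexed by a security parameter $\kappa$, with $n\to\infty$ and $n\le\mathrm{poly}(\kappa)$. *Efficient* means computable by a polynomial-size circuit family. Real constants are rounded to $\kappa$ bits, which has negligible effect. Parties follow the protocol and alternate messages. The *views* $U$ of the team and $V$ of the developers consist of their inputs, coins and messages.

**Definition 2 (Private Audit).** An audit is an efficient two-party protocol together with an estimate $\hat M$ computed efficiently from $V$. It is *$\epsilon$-private*, for a constant $\epsilon>0$, if
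$$\Pr[D(V)=1]\le e^\epsilon\Pr[D(V')=1]+o(1)$$
for every efficient test $D$ and every sequence of pairs of datasets differing in one $a_j$. Here $V,V'$ are the views on the two datasets. The same must hold for $U$ when one $b_j$ changes.

In oblivious transfer, a receiver learns one of a sender's two bits and nothing about the other, while the sender does not learn which. We say that *io-OT exists* if an efficient protocol achieves this against efficient semi-honest parties, with negligible error, along some infinite set of $\kappa$.

### 2.2 Problem Statement

We measure an audit by its local minimax risk
$$\mathrm{Risk}_\kappa=n\sup_{\|\nu-\mu\|_\infty\le n^{-1/3}}\ \mathbb E_{\nu^n}\big|\hat M-M(\hat\mu)\big|^2,$$
where $|\cdot|$ is the Euclidean norm. The audit may depend on $M$ and $\mu$. Our question is: *how small can this risk be for a private audit that does not yield OT?*

## 3 Audit-Reveal: Without OT, Accuracy Forces Leakage

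### 3.1 Demonstrating the Trade-off

**Example 1 (Two Randomized Responses).** Let $a_j,b_j$ be independent uniform signs. Both parties publish $\epsilon$-randomized responses, leaving posterior means $\bar a_j,\bar b_j\in\{\pm\tanh(\epsilon/2)\}$. Write
$$a_jb_j=(a_j-\bar a_j)\bar b_j+\bar a_jb_j+(a_j-\bar a_j)(b_j-\bar b_j).$$
The team knows the first term and the developers know the second. Their sums over $j$ can be released with noise $o(\sqrt n)$ at privacy cost $o(1)$. Only the last term is lost, and its variance is $\cosh^{-4}(\epsilon/2)$.

In general, suppose that a transcript has likelihood proportional to $p(a)q(b)$, for distributions $p$ on $\mathcal A$ and $q$ on $\mathcal B$. The part of $f$ that cannot be divided between the parties is measured by
$$\varphi_{\mu,f}(p,q)=K\min_{u,v}\sum_{a,b}\mu(a,b)p(a)q(b)\,|f(a,b)-u(a)-v(b)|^2.\tag{2}$$
This function is bounded, and concave in each of $p$ and $q$. We will show that every efficient protocol suffers such a loss. Its transcript may determine both inputs, for example by containing their encryptions, so we first need a notion of posterior for efficient observers.

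### 3.2 Brief Background on Limit Spaces

Fix a nonprincipal ultrafilter on the values of $\kappa$, and let $\lim$ denote the limit along it. It can be chosen to contain any given infinite set.

A sequence of finite probability spaces has a limit probability space, the Loeb space [15]. Each sequence of events defines an event whose probability is the limit of their probabilities, and these events generate the space. A sequence of random variables $Z_\kappa$ has a pointwise limit $Z$. We use three standard facts:

- If $\mathbb E|Z_\kappa|^s$ is bounded for some $s>1$, then $\mathbb EZ=\lim\mathbb EZ_\kappa$.
- If $Z_\kappa\ge0$, then $\mathbb EZ\le\lim\mathbb EZ_\kappa$.
- Limits of uniformly bounded sequences are dense in $L^2$.

We use the same letter for a sequence and its limit. Norms and inner products refer to the limit space.

For a view $U$, let $\mathcal F(U)$ be the $\sigma$-algebra generated by the null sets and the events efficiently decidable from $U$. Put $\mathcal H(U)=L^2(\mathcal F(U))$. The limit of any efficient real function of $U$ is $\mathcal F(U)$-measurable. The efficient events form an algebra, so bounded efficient functions are dense in $\mathcal H(U)$. Projection onto $\mathcal H(U)$ is therefore the best efficient prediction from $U$.

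Call a pair $(U,V)$ *realizable* if an efficient protocol without inputs outputs $U$ to one party and $V$ to the other, and each party's full view can be efficiently resampled from its own output. The resampled view must have the correct joint law with $(U,V)$. We allow statistical error $o(1)$ throughout this definition. Coins used to sample from a finite alphabet by inverse transform can always be resampled from the outcome.

**Theorem 1 (Efficient Predictions Commute).** *If io-OT does not exist and $(U,V)$ is realizable, then the orthogonal projections onto $\mathcal H(U)$ and $\mathcal H(V)$ commute.*

In particular, each projection maps the other space into itself: a party can predict the other party's best prediction of its secrets. See Appendix A for the proof.

### 3.3 Reveal From a Direct Sum

Let $\mu_\kappa\to\mu$, and run an efficient protocol on $n$ independent records from $\mu_\kappa$. Let $I$ be a uniform index. Give both parties all the other records:
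$$U^*=(U,I,B_{-I}),\qquad V^*=(V,I,A_{-I}).$$
Let $\mathcal P_\epsilon$ and $\mathcal Q_\epsilon$ be the polytopes of distributions on $\mathcal A$ and $\mathcal B$ in which any two probabilities have ratio at most $e^\epsilon$.

**Theorem 2 (Audit-Reveal).** *Suppose that io-OT does not exist. Then there are a random pair of distributions $T=(p,q)$ and a law $\sigma$ on such pairs with the following properties.*

1. *$T$ is measurable with respect to both $\mathcal F(U^*)$ and $\mathcal F(V^*)$.*
2. *Given $(a_I,b_I)=(a,b)$, the pair $T$ has density $Kp(a)q(b)$ with respect to $\sigma$.*
3. *If the protocol is $\epsilon$-private, then $T\in\mathcal P_\epsilon\times\mathcal Q_\epsilon$ almost surely.*
4. *For all functions $f_\kappa\to f$ from $\mathcal A\times\mathcal B$ to $\mathbb R^d$, and every efficient function $Z$ of either party's view,*
$$\lim\frac1n\,\mathbb E\Big|Z-\sum_jf_\kappa(a_j,b_j)\Big|^2\ \ge\ \int\varphi_{\mu,f}\,d\sigma.$$

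*Proof.* **Step 1: The leakage of one record.** Reweight the limit space by $1/(K\mu(a_I,b_I))$, and call the new measure $\Pr_0$. It describes the experiment in which record $I$ is uniform. In that experiment $(U^*,V^*)$ is realizable: sample $I$ and the other records publicly, let each party draw its own $I$-th entry, and run the protocol. Define
$$p(a)=\Pr\nolimits_0[a_I=a\mid\mathcal F(V^*)],\qquad q(b)=\Pr\nolimits_0[b_I=b\mid\mathcal F(U^*)].$$
Theorem 1 gives property 1. Conditioning first on $\mathcal F(U^*)$ gives $\Pr_0[a_I=a,b_I=b\mid T]=p(a)q(b)$. Property 2 follows, with $\sigma$ the law of $T$ under $\Pr_0$.

If the protocol is private, then
$$\Pr\nolimits_0[E,\ a_I=a]\le e^\epsilon\Pr\nolimits_0[E,\ a_I=a']$$
for every efficient event $E$ of $V^*$. To see this, hardwire the worst choice of $(I,A_{-I},B)$ in Definition 2. The inequality extends to all of $\mathcal F(V^*)$ by the monotone class theorem, so $p(a)\le e^\epsilon p(a')$. The same argument applies to $q$, proving property 3.

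We return to the original measure to prove property 4. Both sides add over coordinates, so take $d=1$. Shifting $f_\kappa$ and $Z$, assume $\mathbb E_{\mu_\kappa}f_\kappa=0$. We may also assume that the left side is finite.

Let $N$ be the component of $f(a_I,b_I)$ orthogonal to all square-integrable functions of $(T,a_I)$ and of $(T,b_I)$. Given $\mathcal F(U^*)$, the law of $b_I$ is proportional to $\mu(a_I,\cdot)q(\cdot)$, which depends only on $(T,a_I)$. The symmetric statement also holds. Hence, with $\delta=\|N\|$,
$$N\perp\mathcal H(U^*)+\mathcal H(V^*),\qquad\langle N,f(a_I,b_I)\rangle=\delta^2\ge\int\varphi_{\mu,f}\,d\sigma.\tag{3}$$
It remains to bound the left side of property 4 below by $\delta^2$. Assume $\delta>0$.

**Step 2: The errors of different blocks add.** Fix a constant $r$. Give the records independent uniform labels $\ell_j\in\{1,\dots,r\}$, and define
$$S_k=n^{-1/2}\sum_{j:\ell_j=k}f_\kappa(a_j,b_j),\qquad S=\sum_kS_k.$$
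These variables have bounded fourth moments, and $\|S_k\|^2=\|f\|^2/r$, where $\|f\|^2=\mathbb E_\mu f^2$. For $0\le k\le r$, put
$$\mathcal U_k=\mathcal H\big(U,\ell,(b_j)_{\ell_j>k}\big),\qquad\mathcal V_k=\mathcal H\big(V,\ell,(a_j)_{\ell_j\le k}\big).$$
The spaces $\mathcal U_k$ decrease and the spaces $\mathcal V_k$ increase. For each $k$, this pair of views is realizable. The revealed entry of each record is sampled publicly, and the owner of the other entry samples it from the conditional law. So the projections onto $\mathcal U_k$ and $\mathcal V_k$ commute.

Let $\mathcal W_k$ be the closure of $\mathcal U_k+\mathcal V_{k-1}$. Write
$$S_k=W_k+\Phi_k,\qquad W_k\in\mathcal W_k,\quad\Phi_k\perp\mathcal W_k.$$
The projection onto $\mathcal U_{k-1}$ fixes $\mathcal U_k$ and maps $\mathcal V_{k-1}$ into itself. It therefore preserves $\mathcal W_k$ and, being self-adjoint, also $\mathcal W_k^\perp$. It fixes $S_k$, so it fixes $\Phi_k$. For $i<k$ we get $\Phi_k\in\mathcal U_{k-1}\subseteq\mathcal U_i\subseteq\mathcal W_i$. Thus the $\Phi_k$ are pairwise orthogonal.

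The space $\mathcal W_k$ contains $Z/\sqrt n$ and every $S_i$ with $i\ne k$. Hence $\langle S-Z/\sqrt n,\Phi_k\rangle=\|\Phi_k\|^2$, and Bessel's inequality gives
$$\lim\mathbb E(S-Z/\sqrt n)^2\ge\|S-Z/\sqrt n\|^2\ge\sum_k\|\Phi_k\|^2.\tag{4}$$

**Step 3: A decomposition with small norm.** Fix $2\le k\le r-1$. The views defining $\mathcal U_k$ and $\mathcal V_{k-1}$ need not be realizable, because the entries in block $k$ are correlated and neither is revealed. We enlarge them.

Fix a constant $0<c<\min\mu$. Given $(U,V,\ell)$, draw independent flags $\omega_j\in\{0,1\}$ with $\Pr[\omega_j=1]=c/\mu_\kappa(a_j,b_j)$. Conditioned on $\omega_j=1$, record $j$ is uniform. Give both parties the flags of block $k$, and both entries of its unflagged records. Call the enlarged spaces $\mathcal U'\supseteq\mathcal U_k$ and $\mathcal V'\supseteq\mathcal V_{k-1}$.

The enlarged pair is realizable. In block $k$, the flags and the unflagged records are sampled publicly, and each party draws its own entries of the flagged records. The other blocks are sampled as in Step 2. So the projections $P'$ and $Q'$ onto $\mathcal U'$ and $\mathcal V'$ commute, and $P'+Q'(1-P')$ projects onto the sum of these spaces. Consequently
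$$W_k=X+Y,\qquad X\in\mathcal U',\quad Y\in\mathcal V',\quad\|Y\|\le\|W_k\|\le\|f\|/\sqrt r.\tag{5}$$

**Step 4: Lifting $N$ to a block.** Put $\tau=\frac1{k-1}+\frac1{r-k}$. Define three sequences of multipliers:
$$\begin{aligned}
\xi_j&=\mathbf 1[\ell_j=k]\,\frac{\omega_j\mu_\kappa(a_j,b_j)}c-\frac{\mathbf 1[\ell_j<k]}{k-1},\\
\xi'_j&=\mathbf 1[\ell_j=k]\,\frac{\omega_j\mu_\kappa(a_j,b_j)}c-\frac{\mathbf 1[\ell_j>k]}{r-k},\\
\zeta_j&=\mathbf 1[\ell_j=k]-\frac{\mathbf 1[\ell_j<k]}{k-1}.
\end{aligned}$$
Given $(U,V)$, each sequence is independent, bounded and centered. For a bounded function $G(U,V,I)$, put
$$L_\xi G=n^{-1/2}\sum_jG(U,V,j)\,\xi_j,$$
and define $L_{\xi'}$ and $L_\zeta$ likewise. These sums have bounded fourth moments and norm $O(\|G\|)$. The three maps therefore extend continuously to the $L^2$ limit space of $(U,V,I)$. Expanding the sums, the cross terms vanish, and we obtain
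$$\|L_\zeta N\|^2\le\frac{(1+\tau)\delta^2}r,\qquad\|L_\xi N-L_{\xi'}N\|^2=\frac{\tau\delta^2}r,\qquad\langle L_\zeta N,S_k\rangle=\frac{\delta^2}r.\tag{6}$$

We claim that $L_\xi N\perp\mathcal U'$. Let $D$ be a bounded efficient function of the team's enlarged view, and set
$$D_j=\sqrt n\,\mathbb E[D\xi_j\mid U,V]=\frac{\sqrt n}r\Big(\mathbb E[D\mid U,V,\ell_j=k,\omega_j=1]-\mathbb E[D\mid U,V,\ell_j<k]\Big).$$
Under either condition on the right, the enlarged view omits $b_j$. It can therefore be sampled from $(U,j,B_{-j})$. Averaging $\kappa n$ samples and fixing the coins approximates $D_I$ by an efficient function of $U^*$, with mean squared error $o(1)$.

Bessel's inequality for the $\xi_j$, conditionally on $(U,V)$, gives $\mathbb ED_I^2=O(1)$. Thus $D_I\in\mathcal H(U^*)$. The identity $\langle L_\xi G,D\rangle=\langle G,D_I\rangle$ holds for bounded $G$, and by continuity for $G=N$. Its right side then vanishes by (3). This proves the claim. Symmetrically, $L_{\xi'}N\perp\mathcal V'$.

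Averaging $\xi_j$ over its flag gives $\zeta_j$, and the generators of $\mathcal W_k$ do not involve the flags. Using (5) and (6),
$$\langle L_\zeta N,W_k\rangle=\langle L_\xi N,X+Y\rangle=\langle L_\xi N-L_{\xi'}N,Y\rangle\le\frac{\sqrt\tau\,\delta\|f\|}r.$$
Subtract this from the last identity in (6) and apply Cauchy–Schwarz:
$$\|\Phi_k\|\ge\frac{\delta-\sqrt\tau\,\|f\|}{\sqrt{r(1+\tau)}}.$$
For all but $O(\sqrt r)$ values of $k$, we have $\tau=O(r^{-1/2})$. Substituting into (4) and letting $r\to\infty$ gives the bound $\delta^2$. ∎

**Remark 1.** Take binary columns, and suppose that a protocol estimates $\sum_ja_jb_j$ with mean squared error $o(n)$. Here $\varphi_{\mu,f}(p,q)>0$ unless $p$ or $q$ is a point mass. So either io-OT exists, or for almost every record one party can recover the other's entry from its view and the remaining records.

## 4 Differentially-Private Audits: The Exact Threshold

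### 4.1 A Single-Record Constant

A *record protocol* is a two-party protocol on one record $(a,b)$ with finitely many possible transcripts $T$. We require that changing $a$ or $b$ changes the probability of each transcript by a factor of at most $e^\epsilon$. A *split estimator* has the form $g=u(T,a)+v(T,b)$. It is *unbiased* for $f$ if $\mathbb E[g\mid a,b]=f(a,b)$ for all $a,b$.

**Definition 3.** Taking infima over record protocols and split estimators, let
$$R_\epsilon(\mu,f)=\inf\,\mathbb E_\mu|g-f|^2,\qquad C_\epsilon(\mu,f)=\inf_{g\text{ unbiased}}\mathbb E_\mu|g-f|^2.$$

The next three lemmas are proved in Appendix B.

**Lemma 1 (Implementing the Channel).** *In Theorem 2, suppose that the protocol is $\epsilon$-private. Suppose also that one alphabet is binary or that the number of messages is bounded independently of $\kappa$. Then $\int\varphi_{\mu,f}\,d\sigma\ge R_\epsilon(\mu,f)$ for every $f$.*

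**Lemma 2 (Duality).** *The constant $C_\epsilon(\mu,f)$ is finite, and*
$$C_\epsilon(\mu,f)=\max_{\lambda:\mathcal A\times\mathcal B\to\mathbb R^d}\big(R_\epsilon(\mu,f+\lambda)-\mathbb E_\mu|\lambda|^2\big).$$
*The maximum is attained at some $\lambda$ with $\mathbb E_\mu\lambda=0$.*

**Lemma 3 (Spare Budget).** *A record protocol with an unbiased split estimator can be modified to have privacy parameter strictly below $\epsilon$. The estimator stays unbiased, and its variance at each $(a,b)$ changes by an arbitrarily small amount.*

### 4.2 Audit-Conceal and Its Optimality

> **Algorithm 1: Audit-Conceal**
>
> **Input:** a record protocol with parameter $\epsilon'<\epsilon$, and a split estimator $u+v$ that is unbiased for the influence function $f$.
>
> 1. Run the record protocol independently on all records in parallel, obtaining $T_1,\dots,T_n$.
> 2. The team sends $\sum_ju(T_j,a_j)$ through the Laplace mechanism with budget $\epsilon-\epsilon'$.
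> 3. The developers add $\sum_jv(T_j,b_j)$ to obtain $Z$, and output $\hat M=M(\mu)+Z/n$.

**Theorem 3 (Exact Threshold).** *Let $M$ be a smooth metric with influence function $f$ at a population $\mu$. Let $C=C_\epsilon(\mu,f)$ and $\eta>0$.*

*(a) Some bounded-round audit is $\epsilon$-private even against unbounded tests and has $\mathrm{Risk}_\kappa\le C+\eta$ for all large $\kappa$.*

*(b) Suppose that an $\epsilon$-private audit has $\mathrm{Risk}_\kappa\le C-\eta$ for infinitely many $\kappa$. If one alphabet is binary, or the audit has a bounded number of messages, then io-OT exists.*

*(c) If io-OT exists, some $\epsilon$-private audit has $\mathrm{Risk}_\kappa\to0$ along an infinite set of $\kappa$.*

*Proof.* Under every $\nu$ in the definition of risk, the remainder in (1) at $\hat\mu$ has root mean square $O(n^{-2/3})$. We may therefore replace $M(\hat\mu)$ by $M(\mu)+\frac1n\sum_jf(a_j,b_j)$. This changes $\sqrt{\mathrm{Risk}_\kappa}$ by $o(1)$.

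(a) Run Algorithm 1 with a nearly optimal estimator, modified by Lemma 3. Privacy follows by composition. Given the dataset, the errors on different records are independent and centered, and the Laplace noise has variance $O(1)$. The risk therefore tends to $\mathbb E_\mu|g-f|^2$.

(b) Suppose that io-OT does not exist. Choose the ultrafilter to contain the given set of $\kappa$, and work with $\kappa$ in that set. Put
$$Z=n(\hat M-M(\mu)),\qquad E=n^{-1/2}\Big(Z-\sum_jf(a_j,b_j)\Big).$$
Take $\lambda$ from Lemma 2. As in the proof of the van Trees inequality, we average the derivative of the bias over nearby populations. Let $\nu_\theta=(1+\theta\cdot\lambda)\mu$ for $\theta\in[0,\theta_0]^d$, where $\theta_0$ is a small constant times $n^{-1/3}$. Under each $\nu_\theta$ we have $\mathbb E_\theta|E|^2\le C-\eta+o(1)$, so the bias $\beta(\theta)=\mathbb E_\theta E$ is bounded. Differentiating the likelihood gives
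$$\operatorname{div}\beta(\theta)=\sqrt n\,\mathbb E_\theta[E\cdot\Lambda_\theta],\qquad\Lambda_\theta=n^{-1/2}\sum_j\frac{\lambda(a_j,b_j)}{1+\theta\cdot\lambda(a_j,b_j)}.$$
By the fundamental theorem of calculus, the average of $\operatorname{div}\beta$ over the cube is $O(1/\theta_0)$. By continuity, some $\theta=\theta(\kappa)$ attains this average, and there $\mathbb E_\theta[E\cdot\Lambda_\theta]=O(n^{-1/6})$. The summands of $\Lambda_\theta$ are centered under $\nu_\theta$. Hence
$$\mathbb E_\theta|E-\Lambda_\theta|^2\le C-\eta+\mathbb E_\mu|\lambda|^2+o(1).$$
Apply Theorem 2 and Lemma 1 with $\mu_\kappa=\nu_\theta$ and $f_\kappa=f+\lambda/(1+\theta\cdot\lambda)$. The limit of the left side is at least $R_\epsilon(\mu,f+\lambda)=C+\mathbb E_\mu|\lambda|^2$. This is a contradiction.

(c) On the set of $\kappa$ where OT is available, securely evaluate the Laplace mechanism for $\sum_jf(a_j,b_j)$ [4, 5, 16]. Each view is simulatable from the party's input and the private output, and the noise has variance $O(1)$. For other $\kappa$, send nothing. ∎

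**Corollary 1 (Counting Queries in the Worst Case).** *For any $f:\mathcal A\times\mathcal B\to\mathbb R^d$, Theorem 3 holds for the risk $\frac1n\max_{A,B}\mathbb E|Z-\sum_jf(a_j,b_j)|^2$ with the constant $C^*=\sup_\mu C_\epsilon(\mu,f)$.*

*Proof.* The worst-case risk dominates the local risk of $M(\nu)=\mathbb E_\nu f$ at every $\mu$, which gives (b). Part (c) is unchanged.

For (a), consider the profiles $(a,b)\mapsto\mathbb E[|g-f|^2\mid a,b]$ of unbiased split estimators. They form a convex set, since protocols can be mixed by a public coin. Suppose that no profile is everywhere below $C^*+\eta/2$. A separating hyperplane then gives a distribution under which every profile has mean at least $C^*+\eta/2$. Mixing in a little of the uniform distribution gives a population with $C_\epsilon(\mu,f)>C^*$, which is impossible. So such a profile exists. Use it in Algorithm 1, after applying Lemma 3. ∎

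## 5 Worked Example: Statistical Parity

Let both columns be binary and let $d=1$. Define
$$\Delta(f)=f(1,1)-f(1,0)-f(0,1)+f(0,0).$$
Let $P(a,b,s,t)$ be the joint law of a record from $\mu$ and independent $\epsilon$-randomized responses $s,t$ to its two entries. Put
$$H=\sum_{s,t}\Big(\sum_{a,b}\frac1{P(a,b,s,t)}\Big)^{-1},\qquad H_0=\Big(\sum_{a,b}\frac1{\mu(a,b)}\Big)^{-1}.$$

**Proposition 1.** *We have $R_\epsilon(\mu,f)=\Delta(f)^2H$ and $C_\epsilon(\mu,f)=\Delta(f)^2/(H^{-1}-H_0^{-1})$.*

*Proof.* Transcript probabilities factor over the two inputs. Under uniform inputs, a record protocol therefore has a product posterior $(p,q)\in\mathcal P_\epsilon\times\mathcal Q_\epsilon$ with $\mathbb E[p(a)q(b)]=1/4$. Its best split estimator has error $\mathbb E\varphi_{\mu,f}(p,q)$ under $\mu$.

By concavity, splitting $p$ and then $q$ into the endpoints of their segments does not increase this error. The four resulting products are linearly independent, so each has weight $1/4$. This is two-sided randomized response, as in [7].

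On a $2\times2$ table with weights $P$, the residual from an additive fit is proportional to $(-1)^{a+b}/P$. Its squared norm is $\Delta(f)^2/\sum P^{-1}$, which gives $R_\epsilon$. The same formula shows that the least $\mathbb E_\mu\lambda^2$ with $\Delta(\lambda)=x$ is $x^2H_0$. By Lemma 2,
$$C_\epsilon(\mu,f)=\max_x\big((\Delta(f)+x)^2H-x^2H_0\big).$$
This is finite for every $f$, so $H<H_0$. Maximizing gives the claim. ∎

For the statistical parity gap $\Pr[b=1\mid a=1]-\Pr[b=1\mid a=0]$, we have $\Delta(f)=1/v_a$, where $v_a=\operatorname{Var}(a)$. If the model satisfies parity under $\mu$, then $H$ and $H_0$ factor. With $v_b=\operatorname{Var}(b)$ and $w=e^\epsilon/(e^\epsilon-1)^2$, we get $H_0=v_av_b$ and $H^{-1}=(v_a^{-1}+w^{-1})(v_b^{-1}+w^{-1})$. Therefore
$$C=\frac{v_b\,w^2}{v_a\big(w(v_a+v_b)+v_av_b\big)}.$$
The table evaluates this formula for a 10% minority and a 50% acceptance rate.

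| $\epsilon$ | $C$ | Records for root mean squared error $0.01$, to leading order |
|---|---|---|
| 0.5 | 31.5 | $3.1\times10^5$ |
| 1 | 7.02 | $7.0\times10^4$ |
| 2 | 1.08 | $1.1\times10^4$ |

For the inner product of uniform sign vectors, $R_\epsilon=\cosh^{-4}(\epsilon/2)$. By Theorem 2 and Lemma 1, improving the mean squared error of Example 1 by any constant factor implies io-OT.

## 6 Conclusion and Future Work

For a binary protected attribute, the best risk that a private audit can reach infinitely often is either $C_\epsilon(\mu,f)$ or zero, according to whether io-OT exists. In the first case, key agreement, extra rounds and joint processing of records give no first-order gain over Audit-Conceal.

Three questions remain open. Our reduction uses nearly optimal efficient predictors, and we do not know whether standard, uniform OT follows at the same threshold. When both alphabets are nonbinary and the rounds are unbounded, Theorem 2 still holds, but we do not know whether a record protocol can match its channel. Finally, it would be useful to have exact thresholds for the power of fairness tests and the length of confidence intervals.

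## References

[1] F. Hamman, J. Chen, S. Dutta. Can querying for bias leak protected attributes? Achieving privacy with smooth sensitivity. FAccT 2023.

[2] M. Veale, R. Binns. Fairer machine learning in the real world. *Big Data & Society*, 2017.

[3] N. Kilbertus, A. Gascón, M. Kusner, M. Veale, K. Gummadi, A. Weller. Blind justice: Fairness with encrypted sensitive attributes. ICML 2018.

[4] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

[5] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[6] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[7] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS 2015.

[8] V. Goyal, D. Khurana, I. Mironov, O. Pandey, A. Sahai. Do distributed differentially-private protocols require oblivious transfer? ICALP 2016.

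[9] I. Haitner, N. Mazor, R. Shaltiel, J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. TCC 2019.

[10] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[11] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Computationally differentially private inner-product protocols imply oblivious transfer. CRYPTO 2025. arXiv:2502.15629.

[12] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. FOCS 2018.

[13] J. Kilian. More general completeness theorems for secure two-party computation. STOC 2000.

[14] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.

[15] P. Loeb. Conversion from nonstandard to standard measure spaces and applications in probability theory. *Trans. AMS*, 1975.

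[16] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[17] J. Wullschleger. Oblivious-transfer amplification. EUROCRYPT 2007; PhD thesis, Chapter 7, arXiv:cs/0608076.

[18] R. Aumann, S. Hart. Bi-convexity and bi-martingales. *Israel J. Math.*, 1986.

## A Appendix to Section 3

### A.1 Background: Amplifying Weak OT

**Theorem 4 (Wullschleger [17]).** *There is a constant $\eta_0>0$ with the following property. Suppose that an efficient protocol gives bits $s_0,s_1$ to the first party and bits $c,s$ to the second, with $\Pr[s\ne s_c]\le\eta_0$. Suppose that each efficient predictor, for all large $\kappa$, guesses $c$ from the first view or $s_{1-c}$ from the second with probability at most $\frac12+\eta_0$. Then semi-honest OT exists.*

The predictors in [17] also receive the bit $s\oplus s_c$. This changes their success probability by at most $\eta_0$, which we absorb into the constant. The reduction is black-box and treats each $\kappa$ separately. It therefore applies to circuit families along any infinite set of $\kappa$.

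### A.2 Proof of Theorem 1

Let $P$ and $Q$ be the projections onto $\mathcal H(U)$ and $\mathcal H(V)$. Assuming that they do not commute, we construct io-OT.

**Step 1: Two values that predict each other.** For every $x$,
$$\|QPx-PQPx\|^2=\langle PQPx,x\rangle-\|PQPx\|^2.$$
If $PQP$ were a projection, this would vanish, and $P$ and $Q$ would commute. So $PQP$ has a spectral value $\rho^2$ with $0<\rho<1$.

For each integer $t$, choose a unit vector $\alpha$ in the spectral subspace of an interval around $\rho^2$ that has length at most $1/t$ and is bounded away from $0$ and $1$. Then $\alpha\in\mathcal H(U)$, and $\alpha$ is orthogonal to the constants. Put $\beta=Q\alpha/\rho$. Both variables are centered, and as $t\to\infty$,
$$Q\alpha=\rho\beta,\qquad\|P\beta-\rho\alpha\|\to0,\qquad\|\beta\|\to1,\qquad\langle\alpha,\beta\rangle\to\rho.$$

**Step 2: Summing copies removes all other knowledge.** Take two batches of $m$ independent copies of $(U,V)$, with $m$ independent of $\kappa$. For batch $e\in\{0,1\}$, let $G_e$ and $G'_e$ be the sums of the copies of $\alpha$ and of $\beta$, divided by $\sqrt m$.

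Let $|D|\le1$ be measurable with respect to $\mathcal F(V_1,\dots,V_{2m})$. For bounded variables $\chi_i$ of the separate copies, we claim that
$$\mathbb E\Big[D\prod_i\chi_i\Big]=\mathbb E\Big[D\prod_iQ\chi_i\Big].\tag{7}$$
Replacing one factor at a time, it suffices to show that $\mathbb E[DY\chi]=0$ when $\chi$ belongs to one copy, $Q\chi=0$, and $Y$ is a bounded variable of the other copies. By density, take $D$ to be efficient and $Y$ to be the limit of a bounded sequence. Approximate $\chi$ within $\gamma$ in $L^2$ by a bounded sequence. For each $\kappa$, fix the other copies to maximize the absolute conditional expectation. Then $DY$ becomes a bounded efficient function of the remaining copy of $V$, so the limit is $O(\gamma)$. Letting $\gamma\to0$ proves (7).

Put $R=\alpha-Q\alpha$. Since $QR=0$, Taylor expansion and dominated convergence give, for real $x$,
$$Qe^{ixR/\sqrt m}=1-\frac{x^2Q(R^2)}{2m}+r_m,\qquad m\,\mathbb E|r_m|\to0.$$
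By the law of large numbers, the product of $m$ independent copies tends in $L^1$ to $e^{-x^2\|R\|^2/2}$. By (7), for $x\in\mathbb R^2$,
$$\mathbb E\big[De^{ix\cdot(G-\rho G')}\big]-\mathbb E[D]\,e^{-|x|^2\|R\|^2/2}\to0\qquad(m\to\infty),\tag{8}$$
uniformly in $D$ and locally uniformly in $x$. The same argument applies to the other party with $\beta-P\beta$ in place of $R$. Its normalized sums differ from $G'-\rho G$ by $O(\|P\beta-\rho\alpha\|)$ in $L^2$, because the copies are independent and centered.

Now let $m=m(t)$ grow fast enough. By the central limit theorem, $(G_0,G'_0)$ and $(G_1,G'_1)$ tend in law to independent standard Gaussian pairs with correlation $\rho$. Let $D_t$ be any bits computed efficiently by the second party. Apply (8) to bounded functions of $(D_t,G')$. In every subsequential limit law, $G-\rho G'$ is then independent of $(D_t,G')$. So the limiting bit is a randomized function of $G'$ alone. Symmetrically, the limit of a bit computed by the first party is a randomized function of $G$ alone.

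**Step 3: Weak OT from ideal Gaussian pairs.** Fix $\Gamma>1$ and $0<\gamma<1$. The first party accepts if $|G_0|,|G_1|\in[1,1+\gamma]$. The second accepts if $|G'_c|\ge\Gamma$ and $|G'_{1-c}|\le1/\Gamma$ for some $c$. Condition on both accepting, which has positive probability. The outputs are $s_e=\operatorname{sign}G_e$, the index $c$, and $s=\operatorname{sign}G'_c$.

Given $G'_e$ and $|G_e|$, the log-odds of $s_e$ equal $2\rho|G_e|G'_e/(1-\rho^2)$. For large $\Gamma$, both the error probability and the advantage in guessing $s_{1-c}$ are therefore below $\eta_0/4$.

Given $G$, the odds of $c=0$ are $h(|G_0|)/h(|G_1|)$, where
$$h(y)=\frac{\Pr[\,|G'_0|\ge\Gamma\mid G_0=y\,]}{\Pr[\,|G'_0|\le1/\Gamma\mid G_0=y\,]}$$
is even, positive and continuous. For small $\gamma$, the advantage in guessing $c$ is also below $\eta_0/4$.

**Step 4: An efficient protocol.** Replace $\alpha$ and $\beta$ by bounded efficient functions whose limits are centered and within $1/t$ of them in $L^2$. The normalized sums move by at most $1/t$, so the limit laws of Step 2 are unchanged. The parties compute these sums and follow Step 3. Realizability lets us replace predictors on their full views by predictors on their copies of $U$ or $V$.

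The events in Step 3 have boundaries of Gaussian measure zero. Hence there is a fixed $t$ for which the limiting acceptance probability is positive, and the limiting conditional error and all efficient conditional advantages are at most $\eta_0/2$. Otherwise, choosing a violation for each $t$ and passing to a convergent subsequence would contradict Steps 2 and 3.

The parties make up to $\kappa$ independent attempts, announce whether they accept, and use the first attempt that both accept. Rejected attempts are independent of this one and can be hardwired into a predictor.

For each $i$, let $J_i$ be the set of $\kappa$ where the error is at most $\eta_0$ and no circuit of size $\kappa^i$ has advantage above $\eta_0$. This set belongs to the ultrafilter, as we see by taking the best such circuit for each $\kappa$. Choose increasing $\kappa_i\in J_i$. Theorem 4 applies along $\{\kappa_i\}$ and gives io-OT. ∎

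## B Appendix to Section 4

### B.1 Proof of Lemma 1

Write $\varphi=\varphi_{\mu,f}$. Following [18], a *bi-martingale* is a martingale $(p_t,q_t)$ in which only one prescribed component moves at each step. Ours have finitely many steps and take values in $\mathcal P_\epsilon\times\mathcal Q_\epsilon$.

We first show that any bi-martingale starting at the uniform pair ends with $\mathbb E\varphi\ge R_\epsilon(\mu,f)$. If it has finite support, it defines a record protocol. When $p$ splits into points $p^i$ with weights $w_i$, the team announces $i$ with probability $w_ip^i(a)/p(a)$. The developers split $q$ in the same way. A leaf $(p,q)$ of weight $w$ then has probability $wKp(a)q(b)$ on input $(a,b)$. So the protocol has parameter $\epsilon$, and its best split estimator has error $\mathbb E\varphi$.

For general support, let $\varphi_*(p,q)$ be the infimum of the final $\mathbb E\varphi$ over finitely supported bi-martingales starting at $(p,q)$. Then $0\le\varphi_*\le\varphi$, and $\varphi_*$ is convex in each variable. It is Borel, because it is continuous on the relative interior of each product of faces. By conditional Jensen, $\mathbb E\varphi_*(p_t,q_t)$ is nondecreasing along every bi-martingale. Its initial value is at least $R_\epsilon(\mu,f)$, as required.

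*A binary alphabet.* Suppose that $|\mathcal A|=2$; the other case is symmetric. Then $\mathcal P_\epsilon$ is a segment with linearly independent endpoints $p^0,p^1$. Draw $(p,q)\sim\sigma$, and then a bit $s$ with $\mathbb E[p^s\mid p,q]=p$. By concavity, $\mathbb E\varphi(p^s,q)\le\int\varphi\,d\sigma$. Property 2 gives $\mathbb E[p^s(a)q(b)]=1/K$ for all $a,b$. Linear independence then forces $\mathbb E[q\mid s]$ to be uniform. So moving first to $p^s$ and then to $q$ is a bi-martingale.

*Bounded rounds.* Work under $\Pr_0$, and define $(p_t,q_t)$ as in Step 1 of Theorem 2, using the views $U_t^*,V_t^*$ after $t$ messages. These views are realizable. By Theorem 1, both $p_t$ and $q_t$ are measurable with respect to $\mathcal F(U_t^*)\cap\mathcal F(V_t^*)$. They are thus the posteriors given this increasing filtration, and form a martingale from the uniform pair to $T$. It stays in $\mathcal P_\epsilon\times\mathcal Q_\epsilon$ by convexity. A message is an efficient function of its sender's earlier view, so it leaves the sender's posterior unchanged. Hence $(p_t,q_t)$ is a bi-martingale. ∎

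### B.2 Proof of Lemma 2

Every function $F$ has an unbiased split estimator. Let the team send a symbol $s$ that equals $a$ with probability $\gamma$ and is otherwise uniform. For small $\gamma>0$, this has privacy parameter at most $\epsilon/2$. The estimator
$$\frac1\gamma\Big(F(s,b)-\frac{1-\gamma}{|\mathcal A|}\sum_{a'}F(a',b)\Big)\tag{9}$$
is unbiased.

For $e:\mathcal A\times\mathcal B\to\mathbb R^d$, let $\psi(e)$ be the infimum of $\mathbb E_\mu|g-f|^2$ subject to $\mathbb E[g\mid a,b]=f+e$. It is finite by (9), and convex by public mixing. Expanding the square gives
$$R_\epsilon(\mu,f+\lambda)-\mathbb E_\mu|\lambda|^2=\inf_e\big(\psi(e)-2\,\mathbb E_\mu[\lambda\cdot e]\big)\le\psi(0)=C_\epsilon(\mu,f).$$
Equality holds when $2\lambda$ is a subgradient of $\psi$ at $0$ in $L^2(\mu)$, and a finite convex function has one. Adding a constant $c$ to an unbiased estimator shows that $\psi(c)\le\psi(0)+|c|^2$. Thus $2c\cdot\mathbb E_\mu\lambda\le|c|^2$ for all $c$, and so $\mathbb E_\mu\lambda=0$. ∎

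### B.3 Proof of Lemma 3

With a small probability $t$, let each party privately substitute a uniform input in the protocol. The estimator is still evaluated on the true inputs. A transcript's probability has the form $\alpha(a)\beta(b)$, and substitution mixes each factor with its average. All likelihood ratios therefore fall strictly below $e^\epsilon$. There are finitely many, so the new privacy parameter is below $\epsilon$.

The estimator now has a bias $e=O(t)$. With public probability $t$, use (9) instead, with the bounded target $F=f-(1-t)e/t$. The mixture is unbiased, and each variance changes by $O(t)$. ∎
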